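\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}

\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{example}{Example}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\LL}{\mathcal{L}}

\begin{document}

\begin{center}
\textbf{\large On large ranked sets, asymptotically minimax designs under Kolmogorov--Smirnov loss, and a $\log^3k$ threshold for full efficiency}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A continuous distribution function $F$ is to be estimated from $m$ independent, perfectly ranked sets of size $k$. At most $q\ge2$ units of each set are measured, and their ranks may be chosen adaptively. For $k\to\infty$ and $m\ge k\log^8k$, we find the minimax Kolmogorov--Smirnov risk over all designs and estimators, with its exact constant. It is equivalent to the risk attainable by measuring all $mk$ units if and only if $q/\log^3k\to\infty$. For $q=o(\log^3k)$ it is equivalent to $\pi^{-1}\{2\log^3k/((q-1)mk)\}^{1/2}$, and for $q$ of order $\log^3k$ it is given by a variational problem for the Brownian bridge. The bounds are attained by non-adaptive designs and invariant estimators which are genuine distribution functions. We also treat $\tau(F)$ for strictly increasing, continuously differentiable $\tau$, as well as confidence bands of fixed width. In the same regime, every design with one measurement per set, including nomination and ranked set sampling, is worse by a power of $k$ than a design with two.
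\end{abstract}

\section{Introduction}

When units are cheap to rank and costly to measure, one may learn a continuous distribution function (cdf) $F$ by drawing $m$ independent sets of $k$ i.i.d.\ units, ranking each set, and measuring at most $q$ of its members. We judge an estimate $d$ by the uniform distance
\begin{equation}\label{loss}
\|\tau(d)-\tau(F)\|=\sup_{x\in\RR}\big|\tau(d(x))-\tau(F(x))\big|,
\end{equation}
with $\tau$ strictly increasing and continuously differentiable on $[0,1]$. Identity $\tau$ gives the Kolmogorov--Smirnov loss, which controls all quantiles at once on the probability scale and underlies confidence bands. For a fully measured sample under that loss, Dvoretzky et al.\ (1956) proved that the empirical cdf is asymptotically minimax, Friedman et al.\ (1988) found the best invariant estimator, and Yu and Phadia (1992) proved that it is minimax.

Jafari Jozani, Leblanc and Marchand (2013) obtained minimax estimators of $\tau(F)$ under integrated losses. They applied them to nomination sampling (Willemain, 1980), in which $q=1$ and the same rank is measured in every set. In their illustrations, maxima recover the right tail of $F$ and medians recover its centre. This prompts us to include the design in the minimax problem. Which ranks should be measured if the whole of $F$ is wanted, and how many are needed before the unmeasured units have nothing to add?

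Ranked set sampling (McIntyre, 1952) keeps $q=1$ and varies the rank. Estimation of $F$ from such samples was developed by Stokes and Sager (1988), Kvam and Samaniego (1994), Huang (1997), and D\"umbgen and Zamanzade (2020). Designs with $q>1$ were studied by Wang et al.\ (2004) and Ghosh and Tiwari (2008). The asymptotic theory in that literature holds $k$ fixed. The question also arises in distributed computing, where $m$ machines each report a few of their $k$ values together with their local ranks. For arbitrary data, the method of Huang et al.\ (2011) uses about $\sqrt m/\epsilon$ values for accuracy $\epsilon$. At the statistical accuracy $\epsilon=(mk)^{-1/2}$, this is about $\sqrt k$ values per set.

We show that the critical number of measurements per set is $\log^3k$. Ranking is assumed perfect throughout, and the regime is
\begin{equation}\label{regime}
k\to\infty,\qquad m\ge k\log^8k,\qquad 2\le q\le k,
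\end{equation}
where $m$ and $q$ depend on $k$. Put
\begin{equation}\label{gamma}
\eta=\frac1{\sqrt{mk}},\qquad \gamma_k=\frac1\pi\sqrt{\frac{2\log^3k}{q-1}} .
\end{equation}
Under \eqref{regime}, the minimax expected Kolmogorov--Smirnov distance, over all adaptive designs and all estimators, is
\begin{equation}\label{headline}
(1+o(1))\,\eta\,V(\gamma_k),\qquad
V(\gamma)=\inf_{a}\ \EE\sup_{0\le t\le1}\Big\{|B(t)|+\frac{\gamma}{\sqrt{a(t)}}\Big\}.
\end{equation}
Here $B$ is a Brownian bridge, and $a$ ranges over the class $\A$ of continuous positive probability densities on $[0,1]$ with $a(0)=a(1)$. The bridge is the sampling error of the $mk$ units. The second term is the cost of leaving units unmeasured when the measurements are spread over the ranks according to $a$.

The design rests on a simple observation. A single order statistic determines the value of $F$ at one point to within about $k^{-1/2}$. Two order statistics of the same set whose ranks differ by $g$ determine the mass between them to within about $\sqrt g/k$, which is much smaller when $g\ll k$. We use such differences at all scales and combine them by a version of the reproducing formula of Calder\'on (1964). The added error has variance of order $\log^2k/(qmk)$ at each point, and taking its maximum produces the third logarithm.

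The main difficulty is to show that no design does better. Exact lower bounds in the uniform norm usually rest on disjoint bumps at a single scale, as in Korostelev (1993). Here all scales contribute, and an adaptive design may create complicated posterior dependence among them. We bound a trace of the observed information, an idea related to that of Barnes et al.\ (2020), and then build a branching process of large errors inside the posterior distribution. The level-by-level counting is adapted from the study of the Gaussian free field by Bolthausen et al.\ (2001). Our version needs only upper bounds on the curvature of the log-likelihood, so the posterior need not be Gaussian or have independent components.

Section 2.1 describes the design and estimator and bounds their error. Section 2.2 contains the lower bound and the main result, Theorem \ref{main}. Section 3 treats full efficiency, confidence bands and nomination sampling, and Section 4 discusses the scope of the results. The longer proofs are collected in the Appendix.

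\section{Minimax designs and estimators for $F$ and $\tau(F)$}

\subsection{Preliminary results and an invariant estimator}

A \emph{design} repeatedly selects a set and a rank and observes the corresponding order statistic, at most $q$ times in each set. Each choice may depend on all earlier measurements and on an independent randomization. The \emph{transcript} $\TT$ consists of the randomization, the choices and the measured values. A \emph{procedure} is a design together with a nondecreasing estimator $d=d(\TT;\cdot):\RR\to[0,1]$. Below, $\inf\sup$ means the infimum over procedures of the supremum over continuous $F$.

Suppose for the moment that $F$ has a density on $(0,1)$. The measured values of a set divide $(0,1)$ into \emph{gaps}. The number $m_G$ of unmeasured units of that set in a gap $G$ is known from the ranks. We write $|G|$ for the length of $G$, and $\varphi(G)$ for the increment of a function $\varphi$ over $G$.

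\begin{lemma}\label{lik}
For every design, the likelihood of a density $f=F'$ relative to the uniform density is
\[
\LL(f)=\prod_y f(y)\prod_G\big(F(G)/|G|\big)^{m_G},
\]
where $y$ runs over the measured values and $G$ over the gaps of all sets. If $\varphi$ is Lipschitz, $\varphi(0)=\varphi(1)=0$ and $f+s\varphi'\ge c>0$, then
\begin{equation}\label{info}
-\frac{d^2}{ds^2}\log\LL(f+s\varphi')\le \frac{I(\varphi)}{c^2},\qquad
I(\varphi)=\sum_y\varphi'(y)^2+\sum_G m_G\frac{\varphi(G)^2}{|G|^2}.
\end{equation}
\end{lemma}
\begin{proof}
Given the randomization, the choices are functions of the preceding measurements. The density of the measurements is therefore the usual joint density of order statistics at the realized ranks. This is $\prod f(y)\prod F(G)^{m_G}$ times a factor free of $f$. Differentiating twice gives \eqref{info}.
\end{proof}

For a compactly supported $\chi$ and $\ell>0$, put $\chi_\ell(x)=\ell^{-1}\sum_{j\in\mathbb Z}\chi((x+j)/\ell)$.

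\begin{lemma}\label{kernel}
For every $\epsilon>0$ there are smooth, compactly supported $\psi$ and $\Phi$ with $\int\Phi=1$ and $\int\psi^2\le(1+\epsilon)/\pi^2$ such that, for every bounded measurable $D$ of period one and all $0<\ell_0<\ell_1$,
\begin{equation}\label{calderon}
\int_0^1 D(x)\{\Phi_{\ell_0}-\Phi_{\ell_1}\}(x-t)\,dx
=\int_{\ell_0}^{\ell_1}\!\int_0^1\{D(x+\ell)-D(x)\}\,\psi_\ell(x-t)\,dx\,\frac{d\ell}{\ell}.
\end{equation}
\end{lemma}
\begin{proof}
See Section \ref{pf.kernel}.
\end{proof}

Our procedure depends on a density $a\in\A$, a pair $(\psi,\Phi)$ from Lemma \ref{kernel}, an integer $L_0\ge2$ and a small $\lambda>0$. None of these varies with $k$. If $q>\log^4k$, first reduce $q$ to $\lfloor\log^4k\rfloor$. Set $L=q$ if $q\le L_0^2$, and $L=L_0$ otherwise. Let $h=\lfloor q/L\rfloor$ and $T=\log(k\lambda)$.

\begin{enumerate}
\item[(i)] \emph{Pilot.} In each of $\lceil m/\log k\rceil$ sets, measure $q$ units chosen at random. This gives an i.i.d.\ sample of size $\nu=q\lceil m/\log k\rceil$, with empirical cdf $Q$.

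\item[(ii)] \emph{Chains.} In each of the remaining $m'$ sets, draw $h$ independent chains of $L$ ranks. The first rank $r_0$ equals $r$ with probability $1/(kw_r)$, taken proportional to $a(r/k)$. Independently, draw i.i.d.\ $\ell_1,\dots,\ell_{L-1}$ with density $1/(T\ell)$ on $[1/k,\lambda]$. Put $g_i=\lceil k\ell_i\rceil$, and let $r_i\in\{1,\dots,k\}$ equal $r_{i-1}+g_i$ modulo $k$. Measure the values $V_0,\dots,V_{L-1}$ having these ranks.

\item[(iii)] \emph{Correction.} For each chain, form the residuals
\[
z_i=\frac{g_i}k-\big\{Q(V_i)-Q(V_{i-1})+\II(r_i<r_{i-1})\big\}
\]
and the function
\begin{equation}\label{xi}
\xi(y)=\Big\{\frac{r_0-1}{k-1}-Q(V_0)\Big\}\Phi_\lambda\big(Q(V_0)-y\big)
+\frac{T}{L-1}\sum_{i=1}^{L-1}z_i\,\psi_{\ell_i}\big(Q(V_{i-1})-y\big).
\end{equation}
Let $c(y)$ be the average of $w_{r_0}\xi(y)$ over the $m'h$ chains. Let $y(x)$ be the largest point of $\mathcal Y=\{\lfloor j\nu/k\rfloor/\nu:0\le j\le k\}$ not exceeding $Q(x)$, and put $\tilde d(x)=Q(x)+c(y(x))$.
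\end{enumerate}

To obtain $d^*$, truncate $\tilde d$ to $[0,1]$, take its running maximum, and set the result to $0$ where $Q=0$ and to $1$ where $Q=1$. The design is non-adaptive, and $d^*$ is a genuine cdf. It is also invariant under increasing transformations, so the law of its loss \eqref{loss} does not depend on $F$.

\begin{thm}\label{upper}
Assume \eqref{regime}. For every $a\in\A$ and $\epsilon>0$, one can choose $\psi$, $\Phi$, $L_0$ and $\lambda$ so that
\[
\eta^{-1}\|\tau(d^*)-\tau(F)\|\le\sup_{0\le t\le1}\tau'(t)\Big\{|\alpha_k(t)|+\frac{\gamma_k}{\sqrt{a(t)}}\Big\}+(1+\gamma_k)\Delta_k ,
\]
where $\alpha_k$ is a uniform empirical process based on $m'k$ observations, $\Delta_k\ge0$, and $\limsup_k\EE\Delta_k\le\epsilon$.
\end{thm}
\begin{proof}
See Section \ref{pf.upper}.
\end{proof}

\subsection{Asymptotic minimaxity}

The next lemma says that every procedure, however adaptive, implicitly chooses an allocation and then incurs both terms of Theorem \ref{upper}. Let $\DD$ denote the complete data, namely the values of all $mk$ units and the randomization.

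\begin{lemma}\label{lower}
Assume \eqref{regime}, and fix $\delta\in(0,1/10]$ and an integer $N\ge2$. There are priors on the continuous cdf's on $[0,1]$, with $\sup_{0\le t\le 1}|F(t)-t|\to0$ in probability, for which the following holds. For every sequence of procedures there are random variables $W_0,\dots,W_N$ and, for $1\le i\le N$, functions $c_i$ and $a_i^*\ge\delta$ of $\DD$, such that:
\begin{enumerate}
\item[(a)] the conditional law of $(W_i)$ given $\DD$ converges weakly, in probability, to the law of $(B(i/N))$;
\item[(b)] with probability tending to one, $N^{-1}\sum_i a_i^*\le1+10\delta$, and each interval $[(i-1)/N,i/N]$ contains a point $t$ with
\[
\eta^{-1}|d(t)-F(t)|\ge|W_i-c_i|+\frac{\gamma_k}{\sqrt{a_i^*}}-\max_j|W_j-W_{j-1}| .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
See Section \ref{pf.lower}.
\end{proof}

For the main result, write
\[
Y_\tau(a,\gamma)=\sup_{0\le t\le1}\tau'(t)\Big\{|B(t)|+\frac\gamma{\sqrt{a(t)}}\Big\},\qquad
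\|\tau'\|_2^2=\int_0^1\tau'(t)^2\,dt .
\]

\begin{thm}\label{main}
Assume \eqref{regime}, and let $\tau$ be strictly increasing and continuously differentiable on $[0,1]$.
\begin{enumerate}
\item[(a)] If $\gamma_k\to\gamma\in[0,\infty)$, then for every nondecreasing Lipschitz $\rho:[0,\infty)\to[0,\infty)$,
\[
\inf\sup\ \EE_F\,\rho\big(\sqrt{mk}\,\|\tau(d)-\tau(F)\|\big)\longrightarrow\inf_{a\in\A}\EE\,\rho\big(Y_\tau(a,\gamma)\big).
\]
\item[(b)] If $\gamma_k\to\infty$, that is, if $q=o(\log^3k)$, then
\[
\inf\sup\ \EE_F\|\tau(d)-\tau(F)\|\sim\frac{\|\tau'\|_2}{\pi}\sqrt{\frac{2\log^3k}{(q-1)mk}}\,.
\]
\end{enumerate}
Both statements remain true when the infimum is restricted to the procedures of Section 2.1.
\end{thm}
\begin{proof}
See Section \ref{pf.main}.
\end{proof}

\begin{example}
For $\tau(z)=z^j$ with an integer $j\ge1$, $\tau(F)$ is the cdf of the maximum of $j$ observations. The constant in part (b) is $\|\tau'\|_2=j/\sqrt{2j-1}$, and it is approached by allocations close to $(2j-1)t^{2j-2}$. For $\tau(z)=\log(1+z)$ the constant is $1/\sqrt2$.
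\end{example}

\section{Application to nomination sampling and confidence bands}

In this section $\tau$ is the identity, and we write $Y$ for $Y_\tau$.

\subsection{Full efficiency and confidence bands}

With all units measured, the minimax risk is equivalent to $\eta\,\EE\|B\|=\eta\sqrt{\pi/2}\,\log2$. This is the case $q=k$ of Theorem \ref{main}.

\begin{cor}\label{threshold}
Assume \eqref{regime}.
\begin{enumerate}
\item[(a)] The minimax risk $\inf\sup\EE_F\|d-F\|$ is given by \eqref{headline}. It is equivalent to $\eta\,\EE\|B\|$ if and only if $q/\log^3k\to\infty$.
\item[(b)] Let $\gamma_k\to\gamma<\infty$ and $p(x)=\sup_{a\in\A}\PP\{Y(a,\gamma)\le x\}$. At every continuity point $x>0$ of $p$, the supremum over procedures of the guaranteed coverage $\inf_F\PP_F(\|d-F\|\le x\eta)$ tends to $p(x)$. In particular, it tends to zero for $x<\gamma$.
\end{enumerate}
\end{cor}
\begin{proof}
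Every $a\in\A$ is at most one somewhere, so $Y(a,\gamma)\ge\max(\|B\|,\gamma)$. Together with the choice $a\equiv1$, this gives
\[
\EE\max(\|B\|,\gamma)\le V(\gamma)\le\EE\|B\|+\gamma .
\]
Moreover, $V$ is nondecreasing and $V(\gamma)/\gamma$ is nonincreasing. Hence $V$ is continuous, $V(\gamma)\sim\gamma$ at infinity, and $V(\gamma)>V(0)$ for $\gamma>0$. Part (a) follows from Theorem \ref{main} along subsequences on which $\gamma_k$ converges in $[0,\infty]$. For (b), bound the indicator of $(x,\infty)$ above and below by nondecreasing Lipschitz functions.
\end{proof}

\begin{rem}
For $0<\gamma<\infty$, the balanced allocation $a\equiv1$ is not optimal in \eqref{headline}. Let $t^*$ be the almost surely unique maximizer of $|B|$. It is not uniformly distributed, because
\[
\PP(t^*\le s)\le\PP\Big(\sup_{t\le s}|B(t)|>s^{1/4}\Big)+\PP\big(\|B\|\le s^{1/4}\big)=o(s),\qquad s\to0 .
\]
So there is a continuous periodic $g$ with $\int_0^1g=0$ and $\EE g(t^*)>0$. The derivative of $\EE Y(1+sg,\gamma)$ at $s=0$ is then $-\gamma\,\EE g(t^*)/2<0$.
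\end{rem}

\subsection{One measurement per set}

Maxima, minima and median nomination, as well as balanced and unbalanced ranked set sampling, all have $q=1$.

\begin{thm}\label{one}
If $q=1$ and $m\ge k$, then $\inf\sup\EE_F\|d-F\|\ge k^{1/4}\eta/80$.
\end{thm}
\begin{proof}
See Section \ref{pf.one}.
\end{proof}

By Theorem \ref{main}(b), under \eqref{regime} a second measurement per set replaces the factor $k^{1/4}$ by one of order $(\log k)^{3/2}$. This is not an effect of doubling the number of measurements. Doubling it by doubling $m$ lowers the bound of Theorem \ref{one} only by a factor $\sqrt2$.

\section{Concluding remarks}

For many large ranked sets, we have determined the minimax uniform risk jointly over designs and estimators. Adaptation brings no first-order gain, and any number of measurements per set of larger order than $\log^3k$ is as good as measuring every unit.

The results are asymptotic in $k$, and we make no claim of improvement for the small sets used in visual ranking. They are most relevant when large batches can be sorted exactly and only a few values can be measured or transmitted. Ranking errors and comparisons between different sets are outside the model. We have not tried to optimize the power $\log^8k$ in \eqref{regime}, and the case of $m$ much smaller than $k$ is not treated.

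\section{Appendix}

\subsection{Proof of Lemma \ref{kernel}}\label{pf.kernel}

Let $\psi_0(y)=\log|y/(y+1)|$. Up to sign, this is $\pi$ times the Hilbert transform of the indicator of $[-1,0]$, so $\int\psi_0^2=\pi^2$. Also $\psi_0(-1-y)=-\psi_0(y)$. Approximating $\psi_0/\pi^2$ in $L^2$ and rescaling, we obtain a smooth, compactly supported $\psi$ with the same symmetry, $\int\psi\psi_0=1$ and $\int\psi^2\le(1+\epsilon)/\pi^2$.

Put $\Phi(x)=-x^{-1}\int_{x-1}^x\psi$. It has compact support, and it is smooth because $\int_{-1}^0\psi=0$. By Fubini's theorem and dominated convergence,
\[
\int\Phi=\lim_{s\downarrow0}\int_{|x|>s}\Phi=\lim_{s\downarrow0}\int\psi(y)\log\frac{\max(|y|,s)}{\max(|y+1|,s)}\,dy=1 .
\]
Finally, $(x\Phi)'=\psi(x-1)-\psi(x)$, so $-\ell\,\partial_\ell\Phi_\ell(x)=\psi_\ell(x-\ell)-\psi_\ell(x)$. Integrating against $D$ and $d\ell/\ell$ gives \eqref{calderon}.

\subsection{Proof of Theorem \ref{upper}}\label{pf.upper}

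By invariance, take $F$ uniform on $(0,1)$. We may assume $q\le\log^4k$, since reducing $q$ changes $\gamma_k$ by $o(1)$. Take $\lambda\le1/(4L_0^2)$, so that $\sum_i g_i\le k/2$, and small enough that $\int_0^1\psi_\ell^2=\ell^{-1}\int\psi^2$ for $\ell\le\lambda$. Constants $C$ may depend on $a$, $\psi$ and $L_0$. Constants $C'$ may also depend on $\lambda$.

\medskip\noindent\emph{Step 1: the pilot.}
Extend $Q$ by $Q(x+1)=Q(x)+1$. Then $D(x)=x-Q(x)$ is periodic and $D(0)=0$. Put
\[
\Omega=\sup_{s,t}\frac{|D(s)-D(t)|}{\sqrt{|s-t|+1/k}} .
\]
Apply Bernstein's inequality to the increments between the points $j/k$, and the Dvoretzky--Kiefer--Wolfowitz (DKW) inequality conditionally within each of the $k$ cells. This gives $\PP(\Omega>x)\le Ck^2e^{-\nu x^2/C}$ for $x\le k^{-1/2}$. By \eqref{regime}, the event $E=\{\Omega\le k^{-1/2}/\log k\}$ therefore satisfies
\begin{equation}\label{pilot}
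\PP(E^c)=o(\eta),\qquad \EE(\Omega^2;E)\le C\nu^{-1}\log k .
\end{equation}
The loss is bounded, so $E^c$ can be ignored. In Steps 2--5 we condition on a pilot in $E$.

On $E$ we have $|D(s)-D(t)|\le(|s-t|+1/k)/\log k$. For $y\in\mathcal Y$ choose $t_y\in[0,1]$ with $Q(t_y)=y$. Let $\chi\in\{\psi,\Phi\}$ and $1/k\le\ell\le\lambda$. Then $\chi_\ell(Q(x)-y)$ and $\chi_\ell(x-t_y)$ both vanish unless $x$ is within $C\ell$ of $t_y$ modulo one, and
\begin{equation}\label{swap}
|\chi_\ell(Q(x)-y)-\chi_\ell(x-t_y)|\le C\Omega\,\ell^{-3/2}.
\end{equation}
Also, if $y=y(t)$, then $|t-t_y|\le3/k$ and $|D(t)-D(t_y)|\le2\Omega/\sqrt k$.

Write $\EE_0$ for expectation when $r_0$ is uniform, and let $\bar\xi(y)$ be the $\EE_0$-mean of $\xi(y)$ given the set. The weights make $\bar\xi(y)$ the conditional mean of $w_{r_0}\xi(y)$ under the actual design. For each set, let $Z(y)$ be the average of $w_{r_0}\xi(y)-\bar\xi(y)$ over its $h$ chains. Then
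\begin{equation}\label{decomp}
c(y)-D(t_y)=\{\EE_0\xi(y)-D(t_y)\}+\frac1{m'}\sum_{\rm sets}Z(y)+\frac1{m'}\sum_{\rm sets}\{\bar\xi(y)-\EE_0\xi(y)\}.
\end{equation}

Lift a chain to $A_0=V_0<A_1<\dots<A_{L-1}<A_0+1$, where $A_i=V_i$ modulo one. Put $\Lambda_i=A_i-A_{i-1}$ and $e_i=g_i/k-\Lambda_i$, so that
\[
z_i=e_i+D(A_i)-D(A_{i-1}).
\]
Under $\EE_0$, the starting unit is a random member of its set. Given the $\ell_i$, the vector $(\Lambda_1,\dots,\Lambda_{L-1},1-\sum\Lambda_i)$ is thus Dirichlet$(g_1,\dots,g_{L-1},k-\sum g_i)$ and independent of the uniform variable $A_0$. Consequently each $A_i$, modulo one, is uniform and independent of all the $\ell_j$ and $\Lambda_j$. Given the $\ell_j$, the Beta marginals satisfy
\[
\EE_0e_i=0,\qquad \EE_0e_i^2\le g_i/k^2,\qquad \EE_0e_i^8\le C(\ell_i/k)^4,\qquad \EE_0\Lambda_i^p\le p!\,(g_i/k)^p .
\]

\medskip\noindent\emph{Step 2: the bias.}
With $\Lambda\sim\text{Beta}(\lceil k\ell\rceil,k-\lceil k\ell\rceil)$,
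\[
\EE_0\xi(y)=\int_0^1D(x)\Phi_\lambda(Q(x)-y)\,dx+\int_{1/k}^\lambda\!\int_0^1\EE\{D(x+\Lambda)-D(x)\}\,\psi_\ell(Q(x)-y)\,dx\,\frac{d\ell}\ell .
\]
By \eqref{swap}, replacing $Q(x)-y$ by $x-t_y$ changes this by at most $C'\Omega^2\log k$.

Since $\psi'$ and $\psi''$ integrate to zero, the function $s\mapsto\int_0^1D(x+s)\psi_\ell(x-t_y)\,dx$ has first and second derivatives bounded by $C\Omega\ell^{-1/2}$ and $C\Omega\ell^{-3/2}$. Moreover, $|\EE\Lambda-\ell|\le1/k$ and $\EE(\Lambda-\ell)^2\le C\ell/k$. By Taylor's formula, replacing $\Lambda$ by $\ell$ costs $C\Omega/(k\sqrt\ell)$ at scale $\ell$, hence $C\Omega/\sqrt k$ in total.

By \eqref{calderon}, what remains is $\int_0^1D(x)\Phi_{1/k}(x-t_y)\,dx$, which is within $C\Omega/\sqrt k$ of $D(t_y)$. Thus
\begin{equation}\label{bias}
\max_{y\in\mathcal Y}|\EE_0\xi(y)-D(t_y)|\le C'\big(\Omega/\sqrt k+\Omega^2\log k\big).
\end{equation}
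By \eqref{pilot}, \eqref{regime} and $\nu\ge qm/\log k$, the mean of the right side over $E$ is $o(\gamma_k\eta)$.

\medskip\noindent\emph{Step 3: the variance of a chain.}
The first term of \eqref{xi} has second moment at most $C'/k$, because $r_0-1$ is $\text{Bin}(k-1,A_0)$ given $A_0$. Put $\psi^{(i)}=\psi_{\ell_i}(A_{i-1}-t_y)$. By \eqref{swap}, the difference $z_i\psi_{\ell_i}(Q(V_{i-1})-y)-e_i\psi^{(i)}$ has second moment at most $C\Omega^2=o(1/k)$. Independence gives
\[
\EE_0(e_i\psi^{(i)})^2\le\frac{\int\psi^2}k\,\EE\frac{g_i}{k\ell_i}\le\frac{\int\psi^2}k\Big(1+\frac1T\Big).
\]
Given all the $\ell_i$ and $A_0,\dots,A_{j-1}$, the mean of $e_j$ is $-g_j\sum_{i<j}e_i/(k-\sum_{i<j}g_i)$. Its absolute value is at most $4\ell_j|\sum_{i<j}e_i|$, so its product with $\psi^{(j)}$ has second moment at most $C\lambda/k$. By the Cauchy--Schwarz inequality, $|\EE_0\,e_i\psi^{(i)}e_j\psi^{(j)}|\le C\sqrt\lambda/k$ for $i<j$. Therefore
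\begin{equation}\label{var}
\EE_0\xi(y)^2\le\Big\{\frac{\int\psi^2}{L-1}+C\sqrt\lambda+o(1)\Big\}\frac{\log^2k}k .
\end{equation}
We also have $|\xi(y)|\le C'(1+\sum_i\Lambda_i/\ell_i)\log k$. Hence the $L^p$ norms of $\xi(y)$, $\bar\xi(y)$ and $Z(y)$ are at most $C'p\log k$ for all $p\ge1$.

Except on an event of probability $2e^{-2k\lambda^2}$, the $j$th order statistic of the set is within $\lambda$ of $j/k$ for every $j$. In that case $\xi(y)\ne0$ forces $r_0/k$ to lie within $C\lambda$ of $t_y$ modulo one, so $w_{r_0}a(t_y)$ is close to one for small $\lambda$. The exceptional event is negligible by the $L^4$ bound.

Now $\EE Z(y)^2\le h^{-1}\EE_0\{w_{r_0}\xi(y)^2\}$ and $h(L-1)\ge(1-1/L_0)^2(q-1)$. Given $\epsilon_1\in(0,1)$, \eqref{var} allows us to choose $\psi$ and $L_0$, and then any small enough $\lambda$, so that for large $k$ and all $y\in\mathcal Y$,
\[
\EE Z(y)^2\le v_y:=\frac{(1+\epsilon_1)^2\log^2k}{\pi^2(q-1)\,k\,a(t_y)} .
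\]

\medskip\noindent\emph{Step 4: the second term of \eqref{decomp}.}
Let $x=\sqrt{2\log k}$ and $s=x/\sqrt{m'v_y}$. Since $q\le\log^4k$ and $m\ge k\log^8k$, we have $s\log^2k\to0$. Split at $|Z|=C'\log^2k$, with $C'$ large, and use the $L^p$ bounds. This gives $\EE Z^2e^{s|Z|}\le(1+o(1))v_y+k^{-2}=(1+o(1))v_y$. Hence
\[
\EE e^{\pm sZ}\le1+\tfrac12s^2\,\EE Z^2e^{s|Z|}\le\exp\{(1+o(1))s^2v_y/2\}.
\]
Let $Z^*=\max_{y\in\mathcal Y}|\sum_{\rm sets}Z(y)|/\sqrt{m'v_y}$. A union bound over the $k+1$ points of $\mathcal Y$ yields
\[
\PP\{Z^*>(1+\epsilon_1)x+z\}\le k^{-2\epsilon_1+o(1)}e^{-xz},\qquad z\ge0 .
\]
So, simultaneously for all $y\in\mathcal Y$, the second term of \eqref{decomp} is bounded in absolute value by $(1+\epsilon_1)^2\gamma_k\eta/\sqrt{a(t_y)}$ plus one nonnegative variable of mean $o(\gamma_k\eta)$.

\medskip\noindent\emph{Step 5: the third term of \eqref{decomp}.}
Here we let $y$ range over $[0,1]$. Let $U_1,\dots,U_k$ be the unordered units of a set. The sum in \eqref{xi} contributes $\int_{1/k}^\lambda M_\ell(y)\,d\ell/\ell$ to $\bar\xi(y)$, where
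\[
M_\ell(y)=\frac1k\sum_j z_{j,\ell}\,\psi_\ell(Q(U_j)-y)
\]
and $z_{j,\ell}$ is the residual of a step of $\lceil k\ell\rceil$ ranks from $U_j$. Only units in an arc $\Gamma$ of length at most $C\ell$ contribute. If $n_\Gamma$ is their number, then
\[
M_\ell(y)^4\le C(k\ell)^{-4}n_\Gamma^3\sum_j z_{j,\ell}^4\,\II(U_j\in\Gamma).
\]
Given $U_j$, we have $\EE n_\Gamma^6\le C(k\ell)^6$ and $\EE z_{j,\ell}^8\le C(\ell/k)^4$. Thus $\EE M_\ell(y)^4\le C(\ell/k)^2$, and the same bound holds for $\ell M_\ell'(y)$.

Let $\bar M_\ell$ be the centred average of $M_\ell$ over the $m'$ sets. The fourth moments of $\bar M_\ell(y)$ and $\ell\bar M_\ell'(y)$ are at most $C\ell^2\eta^4$. The inequality $\sup\bar M_\ell^4\le\int\bar M_\ell^4+4\int|\bar M_\ell^3\bar M_\ell'|$ then gives $\EE\sup|\bar M_\ell|\le C\ell^{1/4}\eta$. The total over all scales is at most $C\lambda^{1/4}\eta$.

With $\tilde\Phi_y(x)=\Phi_\lambda(Q(x)-y)$, the first term of \eqref{xi} contributes
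\[
\frac1{k(k-1)}\sum_{i\ne j}\{\II(U_i<U_j)-U_j\}\tilde\Phi_y(U_j)+\frac1k\sum_jD(U_j)\tilde\Phi_y(U_j)
\]
to $\bar\xi(y)$. By Hoeffding's decomposition, this equals $k^{-1}\sum_i\int_0^1\{\II(U_i<x)-x\}\tilde\Phi_y(x)\,dx$ plus a remainder. The remainder and its $y$-derivative have variances at most $C'(k^{-2}+\Omega^2/k)\le C'k^{-2}$. Its centred average over the sets therefore has expected supremum norm at most $C'/(k\sqrt{m'})=o(\eta)$.

The average of the main term is $(m'k)^{-1/2}\int_0^1\alpha_k\tilde\Phi_y$, where $\alpha_k$ is the empirical process of all units in the $m'$ sets, extended periodically. By \eqref{swap}, for $y=y(t)$,
\[
\Big|\int_0^1\alpha_k\tilde\Phi_y-\alpha_k(t)\Big|\le C\sup_{|s-s'|\le C\lambda}|\alpha_k(s)-\alpha_k(s')|+C'\Omega\|\alpha_k\| .
\]
By Donsker's theorem and the DKW inequality, the limiting mean of the right side tends to zero with $\lambda$.

\medskip\noindent\emph{Step 6: conclusion.}
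We have $\tilde d(t)-t=c(y(t))-D(t)$. Steps 1--5 show that, for all $t\in[0,1]$,
\[
\eta^{-1}|\tilde d(t)-t|\le|\alpha_k(t)|+\frac{\gamma_k}{\sqrt{a(t)}}+(1+\gamma_k)\Delta_k'
\]
on $E$, where $\limsup\EE(\Delta_k';E)$ can be made arbitrarily small by the choice of $\epsilon_1$ and $\lambda$. Truncation to $[0,1]$ preserves this bound. The uniform error tends to zero in probability, so the mean value theorem and the uniform continuity of $\tau'$ give the assertion for the truncated estimator.

Taking the running maximum does not increase \eqref{loss}, since $\tau$ and $F$ are nondecreasing. The change outside the range of the pilot adds a term of mean $O(1/\nu)=o(\eta)$.

\subsection{Proof of Lemma \ref{lower}}\label{pf.lower}

Fix an integer $K$ with $(K/(K+2))^{3/2}>1-\delta$. Implied constants may depend on $K$, $N$ and $\delta$, but not on the procedure.

\medskip\noindent\emph{Step 1: the prior.}
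Put
\[
b=\lfloor k^{1/(K+2)}\rfloor,\qquad J=\lfloor b/\log^2k\rfloor,\qquad H=\sum_{j\le J}\frac1j\sim\log b,\qquad \sigma=\frac{H\eta}\pi\sqrt{\frac K{q-1}} .
\]
Define $u(x)=\big(\sqrt{2/(jH)}\,\sin\pi jx\big)_{j\le J}\in\RR^J$. For large $k$ and $0<x<1$,
\begin{equation}\label{u}
|u(x)|^2\le2,\qquad |u'(x)|\le J,\qquad \big||u(x)|^2-1\big|\le\frac1{H\sin\pi x},
\end{equation}
the last bound following by Abel summation.

The \emph{cells of level} $l$ are the $Nb^l$ equal subintervals of $[0,1]$, for $0\le l\le K+1$. They form $N$ trees with branching number $b$. Cells of levels $1,\dots,K$ are called \emph{blocks}, and cells of level $K+1$ are called \emph{leaves}. For a block $w$, let $x_w$ be the increasing affine map of $w$ onto $[0,1]$. Given $\theta_w\in\RR^J$, put $g_w(t)=\langle\theta_w,u(x_w(t))\rangle$ on $w$, and $g_w=0$ elsewhere.

Let the $\theta_w$ be independent, each with law $N(0,\delta^{-1}\mathrm{Id})$ conditioned on
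\[
\|\theta_w\|_*:=\sup_x|\langle\theta_w,u'(x)\rangle|\le J\log k .
\]
Independently, let $p=(p_1,\dots,p_N)$ be Dirichlet with all parameters equal to $\sqrt{mk}$. Let $F_p$ have density $Np_i$ on the $i$th cell of level zero, and on that cell put
\[
F=F_p+Np_i\,\sigma\sum_wg_w .
\]
Since $|\sigma\sum_wg_w'|\le\sigma KNb^{K+1}=o(1)$, this is a cdf. We work on the event $\max_i|Np_i-1|\le k^{-1/4}$, whose probability tends to one. On it, $F'=1+o(1)$ uniformly in $t$ and $\theta$.

For a child $c$ of a block $w$, let $x_c$ be the value of $x_w$ at the midpoint of $c$, and put
\[
u_c=u(x_c),\qquad X_c=\langle\theta_w,u_c\rangle,\qquad \varphi_c(t)=\langle u_c,u(x_w(t))\rangle\,\II(t\in w),\qquad I_c=\sigma^2I(\varphi_c).
\]
The numbers $I_c$ are functions of $\TT$. On $c$ we have $|g_w-X_c|\le J\log k/b\le1/\log k$. We shall also use the discrete orthogonality relation
\begin{equation}\label{dst}
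\frac2b\sum_{c}\sin(\pi jx_c)\sin(\pi j'x_c)=\II(j=j'),\qquad 1\le j,j'\le J,
\end{equation}
where the sum is over the children of one block.

The \emph{path} of a leaf $v$ consists of the $K$ cells of levels $2,\dots,K+1$ containing it. Let $\kappa(v)$ be the average of $I_c$ along this path. Call $v$ \emph{central} if $v\subset[b^{-1/4},1-b^{-1/4}]$ and $\sin\pi x_c\ge H^{-1/2}$ along its path. The proportion of central leaves tends to one.

\medskip\noindent\emph{Step 2: the information available to any design.}
We claim that
\begin{equation}\label{budget}
\sum_{v\ \rm central}|v|\,\kappa(v)\le1+o_P(1).
\end{equation}
Let $P_l$ be the orthogonal projection in $L^2(0,1)$ onto the span of the orthonormal functions $\sqrt{2/|w|}\cos(\pi jx_w)\II_w$, with $j\le J$ and $w$ of level $l$. By \eqref{dst}, for $f\in L^2(0,1)$ and almost every $y$,
\begin{equation}\label{frame}
\sum_c|c|\,\langle\varphi_c',f\rangle^2=\frac{\pi^2}{H^2}\sum_{l=1}^K\|P_lf\|_2^2,\qquad
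\sum_c|c|\,\varphi_c'(y)^2\le\frac{\pi^2}{H^2}J^* .
\end{equation}
Here $c$ runs over all cells of levels $2,\dots,K+1$, and $J^*=2KNJb^K=O(k^{1-1/(K+2)})$.

For $l<l'$, functions in the range of $P_{l'}$ have mean zero on each cell of level $l+1$. By the Poincar\'e inequality, a function $f$ in the range of $P_l$ is within $(J/b)\|f\|_2$, in $L^2$, of its means on these cells. Thus $\|P_lP_{l'}\|\le J/b$, and $\|\sum_lP_l\|\le1+KJ/b=1+o(1)$.

We now bound the contributions of the terms of \eqref{info} to \eqref{budget}, in multiples of
\[
\frac{\sigma^2\pi^2}{KH^2}=\frac1{(q-1)mk}.
\]
By \eqref{frame}, a measured value contributes at most $J^*=o(k)$, and there are at most $qm$ of them. A gap $G$ contributes at most
\begin{equation}\label{gap}
m_G\min\big\{J^*,\,(1+o(1))/|G|\big\}.
\end{equation}
The first bound follows from Jensen's inequality, and the second from taking $f=\II_G$.

Call a set \emph{regular} if, whenever two of its ranks differ by $g\ge\log^4k$, the $F$-mass between the corresponding units is at least $g/\{k(1+1/\log k)\}$. By Chernoff's bound, a set is irregular with probability at most $k^2\exp(-\frac14\log^2k)$. Its gaps contribute at most $kJ^*$, so irregular sets are negligible in expectation. In a regular set, \eqref{gap} is at most $(1+o(1))k$ for every gap between two measured values, because $J^*\log^4k=o(k)$. There are at most $(q-1)m$ such gaps, so together they add at most $1+o(1)$ to \eqref{budget}.

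It remains to treat the gaps $(0,y)$ and $(y,1)$, since an unmeasured set contributes zero. For $c$ on the path of a central leaf, $\varphi_c(G)$ vanishes unless $y$ lies in the level-one block of that leaf. In that case $|G|\ge b^{-1/4}/2$ and $|\varphi_c(G)|\le2$. The leaves concerned have total length at most $1/b$. These gaps therefore add $O(mk\sigma^2b^{-1/2})=O(H^2b^{-1/2})=o(1)$ in all. This proves \eqref{budget}.

Let $a_i$ be the average of $\kappa(v)\II(v\text{ central})$ over the leaves of the $i$th tree. Then $N^{-1}\sum_ia_i\le1+o_P(1)$, and we may also restrict attention to the event $\max_ia_i\le2N$. Let $S_i$ be the set of central leaves of that tree with $\kappa(v)\le(1+\delta)a_i$. By Markov's inequality, for large $k$ it contains at least a proportion $\delta/2$ of the leaves of the tree. Along their paths, $I_c\le4KN$ and, by \eqref{u}, $|u_c|=1+o(1)$.

\medskip\noindent\emph{Step 3: a posterior tail bound.}
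Call a block $w$ \emph{tame} if $\|\theta_w\|_*\le\frac12J\log k$ and the average of $X_c^2$ over its children is at most $R_0^2$. For a large constant $R_0$, all blocks are tame with probability tending to one.

Indeed, by \eqref{u}, Gaussian tails and Bernstein's inequality for trigonometric polynomials, the first condition fails with probability smaller than any power of $1/k$. By \eqref{dst}, the average in the second condition equals $\sum_j\theta_{wj}^2/(jH)$. Its square root is $H^{-1/2}$-Lipschitz and, under the Gaussian law, has mean at most $\delta^{-1/2}$. Gaussian concentration bounds the failure probability by $b^{-K-1}$ if $R_0$ is large. The conditioning in the prior at most doubles these probabilities, and there are $O(b^K)$ blocks.

Order the blocks by level, and from left to right within a level. Let $\HH_w$ be generated by $\TT$, $p$ and the parameters of the blocks preceding $w$. Let $\varsigma\in\{-1,1\}$ be a function of $(\TT,p)$, and put
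\[
z_c=(1-\delta)\sqrt{\frac{2\log b}{I_c+\delta}} .
\]
Fix $R,\beta>0$. We claim that, for large $k$, whenever a child $c$ of $w$ lies on the path of a leaf in $S_i$,
\begin{equation}\label{tail}
\PP(\varsigma X_c\ge z_c\mid\HH_w)\ge b^{-1+\delta}\big\{\PP(w\text{ tame},\ |X_c|\le R\mid\HH_w)-\beta\big\}.
\end{equation}

It suffices to prove this after conditioning also on the parameters of all other blocks and on the component of $\theta_w$ orthogonal to $u_c$. Let $f$ be the resulting density of $\varsigma X_c$. By Lemma \ref{lik} and the form of the prior, on its interval of support,
\[
-(\log f)''\le\frac{(1+o(1))I_c+\delta|u_c|^2}{|u_c|^4}=:I_c^*=(1+o(1))(I_c+\delta).
\]
We may suppose that the conditional probability of $\{w\text{ tame},|X_c|\le R\}$ exceeds $\beta$. Then $f(x_0)\ge\beta/(2R)$ for some $|x_0|\le R$, and the conditioning line contains a tame point with $|X_c|\le R$. Since $\|u_c\|_*\le\sqrt2J$ and $z_c$ is of order $\sqrt{\log k}$, the support of $f$ contains $[-R-1,z_c+1]$. On that interval,
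\[
f(x)\ge f(x_0)\exp\{s(x-x_0)-I_c^*(x-x_0)^2/2\},\qquad s=(\log f)'(x_0).
\]
Integration over $[x_0-1,x_0+1]$ shows that $|s|$ is bounded by a constant. Integration over $[z_c,z_c+1]$ then gives a probability of at least
\[
\exp\{-I_c^*z_c^2/2-O(z_c)\}=b^{-(1-\delta)^2+o(1)}\ge b^{-1+\delta}.
\]
This proves \eqref{tail}.

\medskip\noindent\emph{Step 4: a branching process of large values.}
Let $S\subseteq S_i$ be a function of $(\TT,p)$ containing at least half of $S_i$. We show that, with probability tending to one, some $v\in S$ satisfies $\varsigma X_c\ge z_c$ all along its path.

Put $\alpha_l=2^{-l}\delta/4$ and $\alpha=\alpha_{K+1}$. Call a cell of level $l$ \emph{rich} if at least a proportion $\alpha_l$ of its leaves belong to $S$. The root of the $i$th tree is rich, every rich cell of level at most $K$ has at least $\alpha b$ rich children, and rich leaves belong to $S$. Declare the rich cells of level one \emph{alive}. Recursively, a child $c$ of an alive block is alive if it is rich and $\varsigma X_c\ge z_c$.

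For an alive block $w$, let $n_w$ be the number of its alive children if $w$ is tame, and let $n_w=b$ otherwise. Take $R^2=2R_0^2/\alpha$ and $\beta=\alpha/4$. A tame rich block then has at least $\alpha b/2$ rich children with $|X_c|\le R$. If $\PP(w\text{ tame}\mid\HH_w)\ge3/4$, summing \eqref{tail} over the rich children gives $\EE(n_w\mid\HH_w)\ge\alpha b^\delta/8$. Otherwise this conditional mean is at least $b/4$. As $0\le n_w\le b$, in both cases
\[
\EE(e^{-n_w/b}\mid\HH_w)\le1-\frac{\EE(n_w\mid\HH_w)}{2b}\le\exp(-\alpha b^{\delta-1}/16).
\]
The alive blocks of a level are determined by $(\TT,p)$ and the earlier levels. If there are at least $\alpha b$ of them, successive conditioning shows that their $n_w$ sum to at most $b$ with conditional probability at most $\exp(1-\alpha^2b^\delta/16)$. Level one has at least $\alpha b$ alive cells, and all blocks are tame with probability tending to one. Induction over the $K$ levels therefore produces an alive leaf with probability tending to one.

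\medskip\noindent\emph{Step 5: conclusion.}
Let $t_v$ be the midpoint of a leaf $v$, and let $\mu_i$ be the lower median of $F_p(t_v)-d(t_v)$ over $v\in S_i$. Choose $\varsigma$ with $\varsigma\mu_i=|\mu_i|$, and take
\[
S=\{v\in S_i:\ \varsigma(F_p(t_v)-d(t_v))\ge|\mu_i|\}.
\]
At the leaf supplied by Step 4, Jensen's inequality gives
\[
\varsigma\sum_wg_w(t_v)\ge(1-\delta)K\sqrt{\frac{2\log b}{(1+\delta)a_i+\delta}}-o(1).
\]
Moreover, $\sigma K\sqrt{2\log b}\sim(K/(K+2))^{3/2}\gamma_k\eta$. Hence, with probability tending to one,
\[
|F(t_v)-d(t_v)|\ge|\mu_i|+\frac{\gamma_k\eta}{\sqrt{a_i^*}},\qquad a_i^*=\frac{(1+\delta)a_i+\delta}{(1-\delta)^4},
\]
and $N^{-1}\sum_ia_i^*\le1+10\delta$.

The likelihood of the complete data factorizes in $p$ and $\theta$. Given $\DD$, the vector $p$ is therefore Dirichlet, with parameters $\sqrt{mk}$ plus the counts in the cells of level zero. Put $\bar F=\EE(F_p\mid\DD)$ and $W_i=\eta^{-1}(F_p-\bar F)(i/N)$. The counts divided by $mk$ tend to $1/N$ in probability, so the central limit theorem for Dirichlet laws gives (a).

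Finally, let $-\eta c_i$ be the lower median of $\bar F(t_v)-d(t_v)$ over $S_i$. This is a function of $\DD$. Since $F_p-\bar F$ is linear on each cell of level zero, $|\mu_i/\eta-(W_i-c_i)|\le|W_i-W_{i-1}|$. This gives (b).

\subsection{Proof of Theorem \ref{main}}\label{pf.main}

The upper bound in (a) follows from Theorem \ref{upper} and Donsker's theorem, with uniform integrability supplied by the DKW inequality. For (b), normalize a positive continuous periodic majorant of $(\tau')^2$ with nearly the same integral. This gives $a\in\A$ with $\sup_t\tau'(t)/\sqrt{a(t)}$ arbitrarily close to $\|\tau'\|_2$, and Theorem \ref{upper} applies.

For the lower bounds, we bound the Bayes risk under the priors of Lemma \ref{lower}. Let $\tau_i$ be the minimum of $\tau'$ over the points of $[0,1]$ within $2/N$ of $i/N$, and fix $M>0$. If $\|\tau(d)-\tau(F)\|\le M(1+\gamma_k)\eta$, then $\|d-F\|=o(1)$ by the uniform continuity of $\tau^{-1}$. By the mean value theorem, with probability tending to one, $\eta^{-1}\|\tau(d)-\tau(F)\|$ is therefore at least the smaller of $M(1+\gamma_k)$ and
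\begin{equation}\label{final}
\max_i\tau_i\Big\{|W_i-c_i|+\frac{\gamma_k}{\sqrt{a_i^*}}\Big\}-\|\tau'\|\max_j|W_j-W_{j-1}| .
\end{equation}

In case (b), the last term is $O_P(1)=o_P(\gamma_k)$, while
\[
\max_i\frac{\tau_i^2}{a_i^*}\ge\frac{\sum_i\tau_i^2}{\sum_ia_i^*}\ge\frac{N^{-1}\sum_i\tau_i^2}{1+10\delta}.
\]
Take $M>\|\tau'\|_2$, and let $N\to\infty$ and $\delta\to0$.

In case (a), replace $\rho$ by the smaller function $\rho_M(x)=\rho(\min(x,M))$. Dropping the last term of \eqref{final} costs, in the limit, at most a constant times $\EE\sup_{|s-t|\le1/N}|B(s)-B(t)|$. What remains is a bounded Lipschitz function of $(W_i)$, with bounds that do not depend on $(c_i)$ and $(a_i^*)$. By Lemma \ref{lower}(a), we may replace $(W_i)$ by $(B(i/N))$, with $B$ independent of $\DD$.

Anderson's (1955) inequality states that translating a symmetric convex set cannot increase its probability under a centred Gaussian law. It allows us to set $c_i=0$, which leaves
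\[
\EE\,\rho_M\Big(\max_i\tau_i\Big\{|B(i/N)|+\frac\gamma{\sqrt{a_i^*}}\Big\}\Big).
\]
For any $a_i^*\ge\delta$ with mean at most $1+10\delta$, there is an $a\in\A$ with $(1+11\delta)a\ge a_i^*$ on the $i$th interval, for each $i$. Then $a\ge\delta/3$, and $1/\sqrt{a_i^*}\ge1/\sqrt a-O(\sqrt\delta)$ on that interval. Letting $M\to\infty$ and then $N\to\infty$ gives the lower bound $\inf_{a\in\A}\EE\rho(Y_\tau(a,\gamma))-O(\sqrt\delta)$. The errors in these two limits are uniform because $a_i^*\ge\delta$. Finally, let $\delta\to0$.

\subsection{Proof of Theorem \ref{one}}\label{pf.one}

Divide $[1/4,3/4]$ into $J=\lceil\sqrt k\rceil$ equal intervals, and let $\varphi_j$ be the tent of height one on the $j$th. Its slopes are $\pm4J$. A measured value lies inside at most one tent, and if it does, both gaps of its set have length at least $1/4$. Hence $\sum_jI(\varphi_j)\le m(16J^2+16k)\le80mk$. Under the uniform law $F_0$, some $j$ therefore has $\EE I(\varphi_j)\le80m\sqrt k$.

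Put $F_1=F_0+s\varphi_j$ with $s=k^{1/4}\eta/20$. Its density is at least $1/2$. The score at $F_0$ has mean zero, so Lemma \ref{lik} bounds the Kullback--Leibler divergence between the two laws of $\TT$ by $2s^2\,\EE I(\varphi_j)\le2/5$. By Pinsker's inequality, their total variation distance is less than $1/2$. Since $\|F_1-F_0\|=s$, the risks at $F_0$ and $F_1$ sum to at least $s/2$, and the result follows.

\end{document}
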